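# Distributed Model Predictive Control for Heterogeneous Vehicle Platoons under Arbitrary Initial Spacing Errors and Small Persistent Disturbances

Claude

*Autonomous unpublished manuscript*

*Abstract*— The stability theorem of Zheng *et al.* for distributed model predictive control (DMPC) of $N$ nonlinear vehicles assumes a unidirectional topology, an exact model, a constant leader speed, and feasibility during the first $N$ steps. The last assumption can fail for initial errors of order $1/N$. This paper removes it by a rule that acts only when a local problem is infeasible: the vehicle approaches first the prescribed terminal speed, and then the prescribed terminal position, as closely as it can. For every horizon of at least three steps and every fixed directed topology with a spanning tree rooted at the leader, the algorithm stays feasible and stabilizes the platoon. This holds for arbitrary initial positions and for all cruising speeds that every vehicle can sustain with torque to spare. An input-to-state estimate covers sufficiently small disturbances and leader accelerations. We assume a short sampling period, exact local optimization, a nondegenerate cost, and a weight inequality on the links that lie on directed cycles. For acyclic topologies, with no disturbances and a constant leader speed, the settling time is at most linear in the depth of the graph and in the initial error. Collision avoidance is not addressed.

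*Index Terms*— Heterogeneous platoon, distributed control, model predictive control, feasibility, input-to-state stability

## I. INTRODUCTION

A platoon controller has to bring a line of vehicles to the leader's speed and to prescribed gaps, although each vehicle has limited torque and hears only a few others. Distributed model predictive control (DMPC) suits this task because the torque limits and the nonlinear dynamics enter the local optimization directly.

Dunbar and Caveney [2] stabilized platoons by penalizing the deviation of each vehicle from its announced trajectory. Zheng *et al.* [1] extended this approach to followers that do not know the leader's state, by requiring each prediction to end at the average of the neighbors' announced end points. Their Theorem 5 asserts asymptotic stability for unidirectional topologies under an inequality on the weights. It presupposes that all local problems are feasible during the first $N$ steps [1, Remark 8]. This is restrictive: with a fixed horizon, a speed mismatch of order $1/N$ can make a problem infeasible (Example 1).

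Several extensions are known. Li *et al.* [3] treated switching topologies. Bian *et al.* [4] allowed any graph with a spanning tree, for identical linear agents whose initial terminal errors lie in a neighborhood of zero. Shaham and Padır [5] allowed backward links and affine spacing policies for linear vehicles, keeping only forward links in the terminal constraint. They also observed that the weight inequality of [1] does not imply the norm inequality used in its proof. Spacing constraints and a leader with unknown input were studied in [6] and [7]. To our knowledge, none of these works gives a guarantee for arbitrarily large initial errors at a fixed horizon.

Making the terminal point a decision variable is an established way to enlarge the feasible set [8]–[10], as is relaxing constraints in order of priority [11]. We use both ideas. Multi-agent schemes with free terminal points include the sequential method of [12] and the iterative method of [13] for linear agents on undirected graphs. For a single neutrally stable linear plant, finite-horizon MPC achieves global stability and tolerates small disturbances [14]. In the present setting the vehicles are nonlinear, optimize simultaneously, and exchange one message per step over a directed graph. How far a terminal point can move depends on the plans that the optimizer chose earlier, so it is not evident that the terminal points keep moving at all.

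This paper keeps the model, the cost and the messages of [1], and changes the terminal constraint only when it cannot be met. The main result, Theorem 4, holds under Assumptions 1–3. These ask for sustainable speeds, a short sampling period, a spanning tree, a nondegenerate cost, and a weight inequality on cycles. The contribution has three parts.

1. The feasibility assumption is removed. Any horizon $N_p\ge3$ stabilizes a platoon of any length from arbitrary initial positions, also when the topology has cycles. For this algorithm the number three cannot be lowered.
2. On the same set of initial conditions, the closed loop is input-to-state stable with respect to sufficiently small persistent disturbances and leader accelerations. No constraint is tightened.
3. For acyclic topologies, with no disturbances and a constant leader speed, an initial error $E_0$ falls below $\varepsilon$ in $O(L+E_0+\ln(1/\varepsilon))$ steps, where $L\le N$ is the length of the longest path. For predecessor following and fixed $\varepsilon$, this order is optimal.

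The key step is a sign-counting argument. It shows that a vehicle which misses its terminal target three times in a row has moved its terminal point by a fixed amount, whatever its cost function is.

Section II describes the platoon and Section III the algorithm. Section IV contains the stability analysis, Section V gives examples on the limits of the result, and Section VI concludes.

*Notation:* $\mathcal N=\{1,\dots,N\}$, $|\cdot|$ is the Euclidean norm, and $\|z\|_Q=(z^TQz)^{1/2}$ for $Q\ge0$. Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $r_+=\max\{r,0\}$. "Between" includes the end points. We write $n=N_p$ for the horizon.

## II. PLATOON MODELING AND CONTROL OBJECTIVE

### A. Nonlinear platoon model

Follower $i\in\mathcal N$ has state $x_i=[s_i,v_i,T_i]^T$ (position, speed, torque) and output $y_i=[s_i,v_i]^T$. We use the model of [1] with an additive disturbance $w_i$:

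$$x_i(t+1)=f_i(x_i(t),u_i(t))+w_i(t),\qquad f_i(x,u)=\begin{bmatrix}s+\Delta v\\ v+\beta_i(T-h_i(v))\\ \alpha_iT+(1-\alpha_i)u\end{bmatrix}.\tag{1}$$

Here $\Delta$ is the sampling period, and $\alpha_i=1-\Delta/\tau_i$ with powertrain lag $\tau_i$. The gain $\beta_i>0$ is $\Delta$ times the driveline efficiency, divided by the mass and the tire radius. The resistance torque is $h_i(v)=h_{i,0}+h_{i,2}v^2$, with $h_{i,0}\ge0$ and $h_{i,2}>0$. The input lies in $\mathcal U_i=[u_{\min,i},u_{\max,i}]$. The *top speed* is the positive solution of $h_i(v)=u_{\max,i}$.

The leader obeys $s_0(t+1)=s_0(t)+\Delta v_0(t)$. The size of the perturbations is

$$\omega=\sup_{t\ge0}\Big(|v_0(t+1)-v_0(t)|+\max_i|w_i(t)|\Big).$$

The setting of [1] is $\omega=0$.

*Assumption 1:* The leader's speed stays in a compact interval $V\subset[0,\infty)$. For every $i$, we have $u_{\min,i}<h_i(v)<u_{\max,i}$ on $V$, $\Delta<\tau_i$, and $\beta_ih_i'(v)<1$ at the top speed.

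The last two conditions hold for small $\Delta$. For the cars simulated in [1], with the tractive force limited to $6\ \mathrm{m/s^2}$ times the mass, $\Delta/\tau_i<0.2$ and $\beta_ih_i'<0.02$ at the top speed.

### B. Objective of platoon control

Let $d_0$ be the desired gap. At time $t$ the leader is extrapolated at constant speed:

$$y_0^a(k|t)=\begin{bmatrix}s_0(t)+k\Delta v_0(t)\\ v_0(t)\end{bmatrix},\qquad y_{\mathrm{des},i}(k|t)=y_0^a(k|t)-\begin{bmatrix}i\,d_0\\0\end{bmatrix}.\tag{2}$$

The desired torque is $h_i(v_0(t))$, and the desired offset of $i$ from $j$ is $\tilde d_{i,j}=[(j-i)d_0,0]^T$. The errors $y_i(t)-y_{\mathrm{des},i}(0|t)$ should tend to zero if $\omega=0$, and should ultimately be of order $\omega$ otherwise.

### C. Model of communication topology

Let $\mathbb G$ be a fixed directed graph on $\{0,\dots,N\}$ with no self-loops and no links into the leader. Follower $i$ hears the set $\mathbb I_i$, and is *pinned* if $0\in\mathbb I_i$. Put $\mathbb N_i=\mathbb I_i\setminus\{0\}$ and $\mathbb O_i=\{j:i\in\mathbb N_j\}$. Let $\mathbb S_i$ be the strongly connected component containing $i$.

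*Assumption 2:* $\mathbb G$ has a spanning tree rooted at the leader.

Define $P\in\mathbb R^{N\times N}$ by $P_{ij}=1/|\mathbb I_i|$ for $j\in\mathbb N_i$, and $P_{ij}=0$ otherwise. Consider the walk that moves from each follower to a uniformly chosen vehicle that it hears. Then $(P^m\mathbf 1)_i$ is the probability that the walk from $i$ has not reached the leader after $m$ steps. Hence $P^m\mathbf 1$ is nonincreasing in $m$, and Assumption 2 gives

$$P^N\mathbf 1\le(1-\kappa)\mathbf 1\quad\text{for some }\kappa\in(0,1).\tag{3}$$

If $\mathbb G$ is acyclic and its longest path has $L$ links, then $P^L=0$. The unidirectional topologies of [1] are acyclic.

## III. DESIGN OF DISTRIBUTED MODEL PREDICTIVE CONTROL

### A. Local open-loop optimal control problem

Predictions start from the measured state $x_i(t)$ and use $f_i$ without disturbance. A *plan* is an input sequence in $\mathcal U_i^n$ whose prediction ends in a cruising state, that is, $T(n)=h_i(v(n))$. Stars mark the plan selected at time $t$ and its prediction. We write $y_i^*(n|t)=[\sigma_i(t),\nu_i(t)]^T$ for its terminal output.

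As in [1], the assumed input is

$$u_i^a(k|t)=\begin{cases}u_i^*(k+1|t-1),&k\le n-2,\\ h_i(\nu_i(t-1)),&k=n-1.\end{cases}$$

Applied from $x_i^*(1|t-1)$, it generates the assumed output

$$y_i^a(k|t)=y_i^*(k+1|t-1)\ \ (k<n),\qquad y_i^a(n|t)=\begin{bmatrix}\sigma_i(t-1)+\Delta\nu_i(t-1)\\ \nu_i(t-1)\end{bmatrix}.\tag{4}$$

The *target* is the neighbor average

$$\begin{bmatrix}\sigma_i^\circ(t)\\ \nu_i^\circ(t)\end{bmatrix}=\frac1{|\mathbb I_i|}\sum_{j\in\mathbb I_i}\big(y_j^a(n|t)+\tilde d_{i,j}\big).\tag{5}$$

Let $[\hat\sigma_i(t),\hat\nu_i(t)]^T$ be the terminal output that $u_i^a(\cdot|t)$ produces from the measured state. Without disturbances it equals $y_i^a(n|t)$.

**Problem $\mathcal F_i$** at time $t\ge1$:

1. Among the terminal speeds of plans that lie between $\hat\nu_i(t)$ and $\nu_i^\circ(t)$, let $\nu_i(t)$ be the closest to $\nu_i^\circ(t)$.
2. Among the terminal positions of plans with terminal speed $\nu_i(t)$, let $\sigma_i(t)$ be the closest to $\sigma_i^\circ(t)$.
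3. Among the plans with terminal output $[\sigma_i(t),\nu_i(t)]^T$, select any global minimizer of

$$\begin{aligned}J_i=\sum_{k=0}^{n-1}\Big(&\|y(k)-y_{\mathrm{des},i}(k|t)\|_{Q_i}+\|u(k)-h_i(v(k))\|_{R_i}\\&+\|y(k)-y_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb N_i}\|y(k)-y_j^a(k|t)-\tilde d_{i,j}\|_{G_i}\Big).\end{aligned}\tag{6}$$

The cost is that of [1]. All weights are positive semidefinite, and $Q_i=0$ unless $i$ is pinned.

*Assumption 3:* a) $Q_i+F_i+|\mathbb N_i|G_i>0$ for every $i$. b) There is $\theta\in[0,1)$ such that

$$\sum_{j\in\mathbb O_i\cap\mathbb S_i}\|z\|_{G_j}\le\theta\|z\|_{F_i}\qquad\text{for all }z\in\mathbb R^2,\ i\in\mathcal N.\tag{7}$$

**Remark 1.** The local problem of [1] minimizes (6) over the plans that end exactly at the target. If it is feasible, steps 1 and 2 return the target, and the two problems coincide. Thus every run of the algorithm of [1] is a run of the algorithm below.

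**Remark 2.** Condition (7) involves only links on directed cycles. For acyclic topologies it is void, and $F_i=0$ is allowed.

### B. Algorithm of distributed model predictive control

*(I) Initialization:* Each follower starts with a torque in $\mathcal U_i$, a speed not above its top speed, and a plan $u_i^*(\cdot|0)$ with terminal speed in $V$. It applies $u_i^*(0|0)$ and sends $y_i^a(\cdot|1)$ to $\mathbb O_i$.

*(II) Iteration:* At each $t\ge1$, all followers simultaneously solve $\mathcal F_i$, apply $u_i^*(0|t)$, and send $y_i^a(\cdot|t+1)$ to $\mathbb O_i$.

We call an initialization of this form *admissible*. It places no restriction on positions. In particular, as in [1], each follower may start by cruising, at any position and any speed $v_i(0)\in V$, with the plan $u\equiv h_i(v_i(0))$.

Errors are measured along the whole plan:

$$\tilde y_i(k|t)=y_i^*(k|t)-y_{\mathrm{des},i}(k|t),\qquad e_i(t)=\max_{0\le k\le n}|\tilde y_i(k|t)|,$$

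$$E(t)=\max_ie_i(t),\qquad E_0=E(0),\qquad \delta(t)=\max_i|\tilde y_i(n|t)|.$$

The actual position and speed errors are at most $E(t)$. For a cruising start, $E_0$ is at most $1+n\Delta$ times the largest initial output error.

## IV. STABILITY ANALYSIS OF THE DMPC ALGORITHM

We first study the terminal states that one vehicle can reach. We then prove that the terminal errors decay, without using the cost. The cost finally transfers this decay to the whole plan. Assumptions 1 and 2 and $n\ge3$ are in force throughout.

The letter $C$ denotes constants that may change from line to line. They do not depend on time, the initialization, the perturbations, or the choice of minimizers. The *type* of a follower consists of its model parameters, torque limits, weights and number of neighbors. A constant is *local* if it depends only on $\Delta$, $n$, $V$ and the set of types present, and not otherwise on $N$ or $\mathbb G$.

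### A. Analysis of reachable terminal states

Fix $\mu,\eta>0$ so small that, for every $i$:

- $h_i$ maps $V'=V+[-\eta,\eta]$ into $[u_{\min,i}+2\mu,\ u_{\max,i}-2\mu]$;
- $\beta_ih_i'(\bar v_i)<1$, where $\bar v_i>0$ solves $h_i(\bar v_i)=u_{\max,i}+2\mu$.

Then $v\mapsto v-\beta_ih_i(v)$ is increasing on $(-\infty,\bar v_i]$. Consequently the set

$$\{x:\ v\le\bar v_i,\ \ u_{\min,i}-\mu\le T\le u_{\max,i}+\mu\}\tag{8}$$

is invariant under (1) when $|w_i|\le\mu\min\{\beta_i,1-\alpha_i\}$, which we assume from now on. In this set a predicted speed gains at most $\beta_i(u_{\max,i}+\mu)$ per step. So $\nu_i(t-1)\in V'$ bounds $v_i(t-1)$ and $v_i(t)$ from below.

Thus, while the earlier terminal speeds lie in $V'$, the speeds and torques of all predictions with inputs in $\mathcal U_i^n$ lie in a fixed compact set. The predictions are then Lipschitz in the initial state and the input, uniformly in position. Lemmas 1–3 refer to this situation, and Theorem 1 shows that it persists. Their constants are local, and we drop the index $i$.

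The difference $\xi$ of two predictions from the same state, whose inputs differ by $\zeta$, satisfies $\xi(0)=0$ and

$$\begin{aligned}\xi_1(k+1)&=\xi_1(k)+\Delta\xi_2(k),\\ \xi_2(k+1)&=b_k\xi_2(k)+\beta\xi_3(k),\\ \xi_3(k+1)&=\alpha\xi_3(k)+(1-\alpha)\zeta(k).\end{aligned}\tag{9}$$

Here $b_k=1-\beta h'(v)$, evaluated at the mean of the two speeds. The linearization along one prediction has the same form. In both cases the $b_k$ lie in a fixed compact subinterval of $(0,\infty)$.

An *alternation of length $m$* of a sequence is a subsequence of $m$ nonzero terms with alternating signs. The next lemma is an instance of the variation-diminishing principle [15].

***Lemma 1.*** The following hold for (9).

a) If $\xi(n)=0$ and $\zeta\ne0$, then $\zeta$ has an alternation of length four.

b) If $\xi(n)=[r,0,0]^T$ with $r>0$, then $\zeta$ has an alternation with signs $+,-,+$.

c) If $\zeta$ has no alternation of length four, then $\|\zeta\|_1\le C|\xi(n)|$.

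**Proof.** Each line of (9) has the form $p(k+1)=a_kp(k)+a'q(k)$, with $a_k,a'>0$ and $p(0)=0$. Suppose that $k<k'$ and $p(k)\le0\le p(k')$, not both zero. Then $q(l)>0$ for some $l\in[k,k')$. The same holds with the signs reversed.

Let $p$ alternate at $k_1<\dots<k_m$. The intervals $[0,k_1),\dots,[k_{m-1},k_m)$ give an alternation of $q$ with the same length and the same first sign. If $p(n)=0$, the interval $[k_m,n)$ lengthens it by one.

In a), $\xi_1$ is not identically zero, since otherwise $\xi_2$, $\xi_3$ and $\zeta$ would vanish in turn. So $\xi_1,\xi_2,\xi_3,\zeta$ have alternations of lengths $1,2,3,4$. In b), the successive sign patterns are $(+)$, $(+)$, $(+,-)$ and $(+,-,+)$.

For c), the vectors with $\|\zeta\|_1=1$ and no alternation of length four form a compact set, and so do the coefficient sequences $(b_k)$. By a), the continuous function $|\xi(n)|$ is positive on their product. ∎

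Fix the initial state, and let $\Phi(u)$ be the terminal state produced by the input sequence $u$. An entry of $u$ is *unsaturated* if it lies in the interior of $\mathcal U$. Part a) below is a nonlinear analogue of Hoffman's error bound [16].

***Lemma 2.*** Let $u,u'\in\mathcal U^n$.

a) There is $u''\in\mathcal U^n$ with $\Phi(u'')=\Phi(u')$ and $\|u''-u\|_1\le C|\Phi(u')-\Phi(u)|$.

b) If $\Phi(u')$ is a boundary point of $\Phi(\mathcal U^n)$, then $u'$ has at most two unsaturated entries, and $\|u'-u\|_1\le C|\Phi(u')-\Phi(u)|$.

c) The terminal positions reachable with a given terminal speed and torque form a compact interval, if there are any.

**Proof.** By Lemma 1a), any three columns of the Jacobian of $\Phi$ are independent, and the kernel of any four columns is spanned by a vector with four alternating signs.

Suppose that $u-u'$ alternates at four indices, and freeze the other entries of $u'$. The implicit function theorem gives a curve through $u'$ on which $\Phi$ is constant and whose tangent is the kernel vector. Orient it so that all four entries move toward those of $u$. A short step along it yields:

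(∗) an input in $\mathcal U^n$ that has terminal state $\Phi(u')$, is strictly closer to $u$ in $\|\cdot\|_1$ than $u'$ is, and has four unsaturated entries.

For a), let $u''$ be a point of the compact set $\mathcal U^n\cap\Phi^{-1}(\Phi(u'))$ nearest to $u$. By (∗), $u''-u$ has no alternation of length four, so Lemma 1c) applies.

For b), the inverse function theorem shows that an input with three unsaturated entries is mapped to an interior point of $\Phi(\mathcal U^n)$. This proves the first claim and also excludes (∗). Lemma 1c) gives the second claim.

For c), suppose that $\Phi(u')-\Phi(u)=[r,0,0]^T$ with $r>0$. By Lemma 1b), $u'-u$ has signs $+,-,+$ at three indices. Varying only these entries of $u$, the inverse function theorem gives a curve $u_\epsilon$ with $\Phi(u_\epsilon)=\Phi(u)+[\epsilon,0,0]^T$. By Lemma 1b), its tangent also has signs $+,-,+$. For small $\epsilon\ge0$, $u_\epsilon$ therefore lies entrywise between $u$ and $u'$. So every nonmaximal point of the compact set of positions is the left end of an interval contained in the set, and the set has no gap. ∎

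### B. Terminal constraint analysis

***Lemma 3.*** Let $\bar w=\sup_t|w(t)|$ be small enough. There is a local constant $c>0$ such that the following hold while the earlier terminal speeds lie in $V'$.

a) Problem $\mathcal F_i$ has a solution, and $[\hat\sigma(t),\hat\nu(t)]^T$ is within $C\bar w$ of $y^a(n|t)$.

b) $\sigma(t)$ lies between $\sigma^\circ(t)$ and a number $\sigma'(t)$ with $|\sigma'(t)-\hat\sigma(t)|\le C|\nu(t)-\hat\nu(t)|$.

c) If $\nu\ne\nu^\circ$ at three consecutive instants, the sum of $|\nu-\hat\nu|$ over them is at least $c$. If $\sigma\ne\sigma^\circ$ at three consecutive instants, the sum of $|\sigma-\hat\sigma|+|\nu-\hat\nu|$ over them is at least $c$.

**Proof.** a) The measured state is within $\bar w$ of $x^*(1|t-1)$, which gives the estimate. The last input affects only $T(n)$. Changing the last entry of $u^a(\cdot|t)$ by at most $C\bar w$ therefore restores $T(n)=h(v(n))$. Call the result $\hat u(\cdot|t)$. If $C\bar w\le\mu$, it is a plan with terminal output $[\hat\sigma,\hat\nu]^T$, and

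$$u_{\min}+\mu\le\hat u(n-1|t)\le u_{\max}-\mu.\tag{10}$$

Each step of $\mathcal F_i$ thus minimizes a continuous function over a nonempty compact set.

b) Assume $\nu^\circ\ge\hat\nu$. In the other case, replace $u_{\max}$ by $u_{\min}$. For $\lambda\in[0,1]$ set

$$u^\lambda(k)=\hat u(k)+\lambda\,(u_{\max}-\hat u(k)),\qquad k\le n-2,$$

and choose the last entry so that $T(n)=h(v(n))$. This entry is a Lipschitz function of the others. Let $\nu^\lambda$ be the terminal speed. By (9), $\partial v(n)/\partial u(k)\ge1/C$ for $k\le n-2$. Hence

$$\|u^\lambda-\hat u\|_1\le C_1(\nu^\lambda-\hat\nu).\tag{11}$$

By (10), $u^\lambda$ is a plan whenever $\nu^\lambda-\hat\nu\le c_0:=\mu/C_1$. Moreover, $\nu^1$ is the largest terminal speed over $\mathcal U^n$, and it is attained only if the first $n-1$ entries equal $u_{\max}$.

If $\nu-\hat\nu<c_0$, then $\nu=\nu^\lambda$ for some $\lambda$. Take $\sigma'$ to be the terminal position of this plan, and use (11). If $\nu-\hat\nu\ge c_0$, take $\sigma'=\sigma$. The estimate then holds because all terminal positions reachable from one state lie within a distance $C$ of each other. In both cases Lemma 2c) shows that $\sigma$ is the projection of $\sigma^\circ$ onto an interval containing $\sigma'$.

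c) Put $\gamma=|\nu-\hat\nu|$ in the first case and $\gamma=|\sigma-\hat\sigma|+|\nu-\hat\nu|$ in the second. We will take $c\le c_0$, so we may assume $\gamma<c_0$ at all three instants. We claim that at each of them

$$u^*\text{ has at most two unsaturated entries, and }\|u^*-\hat u\|_1\le C\gamma.\tag{12}$$

In the first case $\nu=\nu^1$, since otherwise some plan $u^\lambda$ would improve on step 1. Thus $u^*=u^1$, and (11) gives (12). In the second case the terminal state is a boundary point of $\Phi(\mathcal U^n)$, since otherwise step 2 could be improved. Lemma 2b) then gives (12).

Let the instants be $t,t+1,t+2$. Recall that $\hat u(k|t'+1)=u^*(k+1|t')$ for $k\le n-2$. By (12), the last three entries of $u^*(\cdot|t+2)$ are within $C\sum\gamma$ of $\hat u(n-1|t)$, $\hat u(n-1|t+1)$ and $\hat u(n-1|t+2)$, respectively. One of these three entries is saturated, so (10) gives $C\sum\gamma\ge\mu$. ∎

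Lemma 3 reduces the motion of the terminal points to scalar recursions. Let $c$ be the smallest of the vehicles' constants, and let $d\ge0$. Call a sequence $z(t)\in\mathbb R^N$ *$d$-averaging* on a time interval if, for each $i$ and all instants after the first:

- $z_i(t)$ lies between two numbers $z_i'(t)\le z_i(t-1)+d$ and $z_i^\circ(t)\le(Pz(t-1))_i+d$;
- whenever $z_i\ne z_i^\circ$ at three consecutive instants, the sum of $|z_i-z_i'|$ over them is at least $c-d$.

***Lemma 4.*** Let $z$ be $d$-averaging, and put $M(t)=(\max_iz_i(t))_+$. Within the interval, $M(t+1)\le M(t)+d$ and

$$M(t+3N)\le M(t)-\kappa\min\{M(t),c\}+4Nd.\tag{13}$$

If $d=0$ and $P^L=0$, then $M$ vanishes from time $t+3(L+\lceil M(t)/c\rceil)$ on.

**Proof.** The first claim follows from $P\mathbf 1\le\mathbf 1$. Next, let $\rho\ge0$ and let vectors $B,B'$ satisfy

$$PB\le B'\le B\le B'+c\mathbf 1.\tag{14}$$

We show that $z(t)\le B+\rho\mathbf 1$ implies $z(t+3)\le B'+(\rho+4d)\mathbf 1$. Induction on $l=1,2,3$ gives

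$$z^\circ(t+l)\le B'+(\rho+ld)\mathbf 1,\qquad z(t+l)\le B+(\rho+ld)\mathbf 1.$$

Fix $i$. If $z_i(t+l)\le z_i^\circ(t+l)$ for some $l$, then $z_i(t+l)\le B_i'+\rho+ld$, and this bound persists up to $l=3$. Otherwise $z_i^\circ<z_i\le z_i'$ at all three instants, and

$$z_i(t+3)\le z_i(t)+3d-(c-d)\le B_i'+\rho+4d.$$

Now write $M=M(t)$ and $M_c=\min\{M,c\}$. Consecutive terms of $B_m=(M-M_c)\mathbf 1+M_cP^m\mathbf 1$ satisfy (14). Applying the implication $N$ times and using (3) gives (13).

For the last claim, let $M>0$ and $q=\lceil M/c\rceil$, and take

$$B_m=\frac Mq\sum_{l=0}^{q-1}P^{(m-l)_+}\mathbf 1.$$

Since $P^m\mathbf 1$ is nonincreasing, $PB_m\le B_{m+1}$. Also

$$0\le B_m-B_{m+1}=\frac Mq\big(P^{(m-q+1)_+}\mathbf 1-P^{m+1}\mathbf 1\big)\le c\mathbf 1.$$

So (14) holds, with $B_0=M\mathbf 1$ and $B_{L+q}=0$. ∎

***Theorem 1.*** Under Assumptions 1 and 2 with $n\ge3$, there is $\omega^*>0$ such that, for $\omega\le\omega^*$ and every admissible initialization, all local problems have solutions, all terminal speeds stay in $V'$, and

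$$\delta(t)\le CE_0\exp\Big(-\frac t{C(1+E_0)}\Big)+C\omega.\tag{15}$$

**Proof.** *Feasibility.* Lemma 3 applies up to and including the first instant at which a terminal speed leaves $V'$. On this interval, $z_i=\nu_i-\max V$ is $d$-averaging with $d=C\omega$. To see this, take $z_i'=\hat\nu_i-\max V$ and $z_i^\circ=\nu_i^\circ-\max V$, and note that the leader contributes a nonpositive term to $z_i^\circ$.

We have $M(0)=0$. The right side of (13) is increasing in $M(t)$, and has the fixed point $4Nd/\kappa$ when this number is at most $c$. For small $\omega$ it follows that $M(t)\le4Nd/\kappa+3Nd\le\eta$. The same argument applies to $\min V-\nu_i$. Hence no terminal speed leaves $V'$.

*Speeds.* In the same way, both sequences $\pm(\nu_i-v_0)$ are $C\omega$-averaging. So the estimates of Lemma 4 hold for $M_v(t)=\max_i|\nu_i(t)-v_0(t)|$. Since $M_v$ is at most the length of $V'$, we have $\min\{M_v,c\}\ge M_v/C$. Therefore

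$$M_v(t)\le CE_0e^{-t/C}+C\omega.\tag{16}$$

*Positions.* Let $z_i$, $z_i'$ and $z_i^\circ$ be $\sigma_i$, $\sigma_i'$ and $\sigma_i^\circ$ minus the desired terminal position. By (2), that position advances by $\Delta v_0(t-1)+O(\omega)$ from time $t-1$ to time $t$. Also

$$|\nu_i(t)-\hat\nu_i(t)|\le M_v(t)+M_v(t-1)+C\omega.$$

By (4), (5) and Lemma 3, both $z$ and $-z$ are $d$-averaging on any interval $I$, with

$$d=C\big(\omega+\sup_IM_v\big)\tag{17}$$

and a local constant $C$. Put $Y_m=\max_i|z_i(3Nm)|$. Then (13) and (16) give

$$Y_{m+1}\le Y_m-\kappa\min\{Y_m,c\}+C_2\omega+CE_0e^{-m/C}.$$

Choose $\omega^*$ so small that $b:=C_2\omega/\kappa\le c/2$, and put $X_m=(Y_m-b)_+$. Since $Y_m\le X_m+b$ and $\min\{X_m+b,c\}\ge b+\min\{X_m,c/2\}$, we obtain

$$X_{m+1}\le X_m-\kappa\min\{X_m,c/2\}+CE_0e^{-m/C}.$$

Summation gives $X_m\le CE_0$. Hence $\kappa\min\{X_m,c/2\}\ge\lambda X_m$ with $\lambda=1/(C_3(1+E_0))$, and

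$$X_{m+1}\le e^{-\lambda}X_m+CE_0e^{-m/C}.$$

Taking $C_3\ge2C$ yields $X_m\le CE_0e^{-\lambda m}$. The first estimate of Lemma 4 covers the intermediate times. Together with (16), this proves (15). ∎

***Theorem 2.*** If in addition $\omega=0$ and $\mathbb G$ is acyclic, then $\delta(t)=0$ for all $t\ge C(L+E_0)$, with a local constant $C$.

**Proof.** The speed errors are $0$-averaging, and initially they are at most the length of $V$. By Lemma 4 they vanish from a time $t_1\le CL$ on. By (17), the largest position error grows by at most a local constant per step, so it is at most $E_0+CL$ at time $t_1$. From then on the position errors are $0$-averaging, and Lemma 4 applies again. ∎

### C. Sum of local cost functions

Fix a strongly connected component $\mathbb S$ of followers. Let $\mathbb S^-$ be the set of followers outside $\mathbb S$ that are heard by a member of $\mathbb S$. Put

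$$e_{\mathbb S}(t)=\sum_{i\in\mathbb S}e_i(t),\qquad \pi(t)=\omega+\delta(t)+\sum_{j\in\mathbb S^-}e_j(t).$$

We add the local costs and exchange the sets $\mathbb N_i$ and $\mathbb O_i$, as in [1]. Terminal errors are accumulated over time, as in [4]. The shifted plan is in general infeasible here, and Lemma 2a) supplies a substitute.

***Theorem 3.*** Under Assumptions 1–3 with $n\ge3$ and $\omega\le\omega^*$, there is $C_0$ such that

$$\sum_{t=t_0}^{t_1}e_{\mathbb S}(t)\le C_0\Big(e_{\mathbb S}(t_0)+\sum_{t=t_0}^{t_1}\pi(t)\Big)\qquad\text{for all }0\le t_0\le t_1.\tag{18}$$

If $\mathbb S$ is a single vehicle, $C_0$ is local.

**Proof.** Let $\tilde y_i^a=y_i^a-y_{\mathrm{des},i}$, and let $\tilde x_i(t)$ be the deviation of $x_i(t)$ from the desired state. By (2) and (4),

$$\tilde y_i^a(k|t)=\tilde y_i(k+1|t-1)+O(\omega)\ \ (k<n),\qquad |\tilde y_i^a(n|t)|\le C(\delta(t-1)+\omega).\tag{19}$$

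With all summands evaluated at $(k|t)$, define

$$g(k|t)=\sum_{i\in\mathbb S}\Big(\|\tilde y_i\|_{Q_i}+\|u_i^*-h_i(v_i^*)\|_{R_i}+\sum_{j\in\mathbb N_i}\|\tilde y_i-\tilde y_j\|_{G_i}\Big),\qquad W(t)=\sum_{k<n}g(k|t),$$

$$D(t)=\sum_{k<n}\sum_{i\in\mathbb S}\|\tilde y_i-\tilde y_i^a\|_{F_i},\qquad H(t)=\sum_{k<n}\sum_{i\in\mathbb S}\|\tilde y_i\|_{F_i}.$$

For $t\ge1$, let $J^*(t)$ be the sum of the optimal costs over $\mathbb S$, and let $\bar\pi(t)=\pi(t)+\pi(t-1)$.

*Step 1: bounds on the optimal cost.* Use

$$\|\tilde y_i-\tilde y_j^a\|_{G_i}\ge\|\tilde y_i-\tilde y_j\|_{G_i}-\|\tilde y_j-\tilde y_j^a\|_{G_i}.$$

By (7), the subtracted terms with $j\in\mathbb S$ add up to at most $\theta D(t)$. The others add up to at most $C\bar\pi(t)$. Hence

$$J^*(t)\ge W(t)+(1-\theta)D(t)-C\bar\pi(t).\tag{20}$$

Apply Lemma 2a) with $u=u_i^a$ and $u'=u_i^*$. Both terminal states are within $C\bar\pi(t)$ of the desired one. So step 3 of $\mathcal F_i$ has a feasible plan whose inputs and outputs are within $C\bar\pi(t)$ of $u_i^a$ and $y_i^a$. By (19), stage $k\le n-2$ of these plans costs at most $g(k+1|t-1)+C\bar\pi(t)$ in total, and the last stage costs at most $C\bar\pi(t)$. Thus

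$$J^*(t)\le W(t-1)-g(0|t-1)+C\bar\pi(t).\tag{21}$$

Apply Lemma 2a) again, now with $u\equiv h_i(v_0(t))$. This gives a feasible plan whose input and output errors are at most $C(|\tilde x_i(t)|+\delta(t))$. By (7) and (19),

$$J^*(t)\le C\sum_{i\in\mathbb S}|\tilde x_i(t)|+2H(t-1)+C\bar\pi(t).\tag{22}$$

*Step 2: the cost controls the errors.* For $j\in\mathbb N_i$ we have $\|\tilde y_i\|_{G_i}\le\|\tilde y_i-\tilde y_j\|_{G_i}+\|\tilde y_j\|_{G_i}$. The last term is at most $\|\tilde y_j\|_{F_j}$ if $j\in\mathbb S$, by (7), and at most $C\pi(t)$ otherwise. Assumption 3a) therefore gives

$$\sum_{i\in\mathbb S}|\tilde y_i(k|t)|\le C\big(g(k|t)+H(t)+\pi(t)\big),\qquad k<n.\tag{23}$$

In particular, $e_{\mathbb S}\le C(W+H+\pi)$. Conversely, the model and the cruising condition express the torques and inputs of a plan as Lipschitz functions of its speeds. Hence $W+H\le C(e_{\mathbb S}+\pi)$.

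*Step 3: summation.* Let $Z$ be the bracket on the right of (18), so that $W(t_0)\le CZ$. Combine (20) with (21), sum over $t_0<t\le t_1$, and use $g(0|t_1)\le W(t_1)$. This gives

$$W(t_1)+\sum_{t=t_0+1}^{t_1}D(t)+\sum_{t=t_0}^{t_1}g(0|t)\le CZ.\tag{24}$$

Put $H_k=\sum_{t=t_0}^{t_1}\sum_{i\in\mathbb S}\|\tilde y_i(k|t)\|_{F_i}$. Then $H_n\le CZ$. By (19) and (24), $H_k\le H_{k+1}+CZ$ for $k<n$. Therefore $\sum_{t=t_0}^{t_1}H(t)\le CZ$.

Now (23) with $k=0$ gives $\sum_{t=t_0}^{t_1}\sum_{i\in\mathbb S}|\tilde y_i(0|t)|\le CZ$. The speed equation in (1) recovers the torque, so

$$|\tilde x_i(t)|\le C\big(|\tilde y_i(0|t)|+|\tilde y_i(0|t+1)|+\omega\big).$$

Hence (20) and (22) give $\sum_{t_0<t<t_1}W(t)\le CZ$. The terms $W(t_0)$ and $W(t_1)$ have already been bounded, and (18) follows from Step 2. ∎

### D. Sufficient condition of DMPC stability

***Theorem 4.*** Let Assumptions 1–3 hold and let $N_p\ge3$. There are $\omega^*>0$ and $C$ such that the following hold for every admissible initialization and every choice of minimizers.

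a) If $\omega\le\omega^*$, every local problem has a solution at every time, and

$$E(t)\le CE_0\exp\Big(-\frac t{C(1+E_0)}\Big)+C\omega,\qquad t\ge0.\tag{25}$$

In particular, for $\omega=0$ the platoon is locally exponentially stable and converges from every admissible initialization.

b) If $\omega=0$ and $\mathbb G$ is acyclic, there is a local constant $C'$ such that, for every $\varepsilon\in(0,1)$,

$$E(t)\le\varepsilon\qquad\text{for all }t\ge C'\big(L+E_0+\ln(1/\varepsilon)\big).\tag{26}$$

c) If all $w_i$ vanish, the local problems have solutions for every leader speed profile in $V$, however abrupt. If the leader's speed is eventually constant, then $E(t)\to0$.

**Proof.** We pass from summability to contraction by Datko's argument [17]. Fix an integer $K\ge4C_0^2$ that serves all components, and let $\Pi=\sum_{t'=t}^{t+K}\pi(t')$. By (18), $e_{\mathbb S}(t+K)\le C_0(e_{\mathbb S}(t')+\Pi)$ for every $t'\in[t,t+K]$. Averaging over $t'$ and using (18) once more gives

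$$e_{\mathbb S}(t+K)\le\tfrac14e_{\mathbb S}(t)+C\max_{t\le t'\le t+K}\pi(t').\tag{27}$$

a) Put $\Gamma(t)=E_0\exp(-t/(A(1+E_0)))+\omega$. For a large constant $A$, Theorem 1 gives $\delta\le A\Gamma$, and also $\Gamma(t)\le2\Gamma(t+K)$.

Order the components so that every link between two of them points forward, and argue by induction along this order. If $e_j\le C\Gamma$ in all components before $\mathbb S$, then $\pi\le C\Gamma$. So (27) gives

$$e_{\mathbb S}(t+K)\le\tfrac14e_{\mathbb S}(t)+C_4\Gamma(t).$$

By (18), $e_{\mathbb S}(t)\le C_5\Gamma(t)$ for $t<K$, and we may take $C_5\ge4C_4$. If this bound holds at $t$, then $e_{\mathbb S}(t+K)\le\frac12C_5\Gamma(t)\le C_5\Gamma(t+K)$. It therefore holds at all times, which proves (25).

b) All components are single vehicles, so the constants in (27) are local. By Theorem 2, $\delta$ vanishes from a time $t_2\le C(L+E_0)$ on. Predicted speeds are bounded, so $e_i(t)\le C_6$ for $t\ge t_2$, with $C_6$ local.

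Let $a_i(m)=\sup\{e_i(t):t\ge t_2+mK\}$. By (27),

$$a_i(m+1)\le\tfrac14a_i(m)+C_7\max_{j\in\mathbb N_i}a_j(m),$$

where $C_7\ge1$ is local and an empty maximum is zero. Let $\ell_i\le L$ be the length of the longest path from the leader to $i$. Then $\ell_j\le\ell_i-1$ for $j\in\mathbb N_i$. Induction on $m$ gives $a_i(m)\le C_6(4C_7)^{\ell_i}2^{-m}$, and (26) follows.

c) Here $\hat\nu_i(t)=\nu_i(t-1)$. By induction, $\hat\nu_i$, $\nu_i^\circ$ and $\nu_i$ stay in $V$, so Lemma 3a) always applies. The set (8) with $\mu=0$ is also invariant. The states and plans at any instant thus form an admissible initialization. Apply a) from the instant at which the leader's speed becomes constant. ∎

**Remark 3.** By Remarks 1 and 2, Theorem 4 contains the conclusion of [1, Theorem 5] whenever Assumptions 1 and 3a) hold and the initial speeds lie in $V$. The weight inequality of [1] is not used, so the gap noted in [5] does not affect this conclusion.

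**Remark 4.** The weight conditions in [4] and [5] allow equality. Suppose, in place of Assumption 3, that $\sum_{j\in\mathbb O_i}\|z\|_{G_j}\le\|z\|_{F_i}$ for all $i$ and $z$, that $G_i>0$ when $\mathbb N_i\ne\emptyset$, and that $Q_i>0$ for pinned $i$. Then (20) and (21) hold with $\mathbb S=\mathcal N$ and $\theta=1$. For $\omega=0$, they combine with (15) to give $\sum_tg(0|t)\le CE_0(1+E_0)$. Along the spanning tree, $g(0|t)$ bounds all output errors up to a constant. Stability and convergence of the outputs from every admissible initialization follow, without a rate.

## V. ANALYTICAL EXAMPLES

The following examples show what the terminal rule repairs and which restrictions cannot be dropped. They involve no simulation, and $\omega=0$ unless stated otherwise.

**Example 1 (infeasibility of the exact terminal constraint).** Take identical followers under predecessor following. They start with exact gaps and cruise at speed $v\in V$, while the leader travels at $v+\epsilon\in V$ with $\epsilon>0$. Then $E_0\le(1+n\Delta)\epsilon$.

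Suppose that all problems of [1] are feasible. By (4) and (5), the terminal point of vehicle $i$ follows its initial cruising trajectory until time $i-1$, and jumps to the desired trajectory at time $i$. Hence

$$\sigma_N(N)-\hat\sigma_N(N)=(N+n)\Delta\epsilon.$$

The terminal positions reachable from one state lie within a local constant $C$ of each other. So the algorithm of [1] becomes infeasible if $\epsilon>C/((N+n)\Delta)$. Under Assumptions 1 and 3a), Theorem 4 covers every such $\epsilon$ and every $N$ with $N_p=3$.

**Example 2 (role of the hypotheses).**

- *Horizon.* Let $N_p\le2$, and let all followers cruise at $v_0$ with wrong gaps. Step 1 returns $v_0$. The only plan with that terminal speed is $u\equiv h_i(v_0)$, so the errors persist.
- *Topology.* A follower that cannot be reached from the leader moves independently of the leader's position, and so cannot track it in general.
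- *Weights.* Let $N_p\ge4$, and let all weights of an unpinned follower vanish, so that every feasible plan is optimal. By Lemma 1a), a small change of the first input can be offset by three later inputs. The vehicle may therefore leave the equilibrium. Some condition such as Assumption 3a) is needed, also in [1].
- *Disturbances.* A constant term below $-\beta_i(u_{\max,i}-h_i(v_0))$ in the speed equation makes $v_0$ unsustainable. No controller achieves (25) for all $\omega$.

**Example 3 (settling time).** Consider predecessor following and any controller that respects the torque limits and passes information over one link per step. Fix $\varepsilon<1/2$ and $M\ge1$.

A follower that starts a distance $M$ behind its desired position needs at least $(M-\varepsilon)/(\Delta\bar v_i)$ steps to come within $\varepsilon$ of it. Next, compare the equilibrium start with the start in which only the leader is displaced, by one unit. Vehicle $N$ has the same state in both runs at time $N-1$, so its error is at least $1/2$ in one of them. The worst-case settling time over $E_0\le M$ is thus at least of order $N+M$. This matches (26), since $L=N$.

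## VI. CONCLUSIONS

This paper removes the initial feasibility assumption from neighbor-average DMPC of nonlinear platoons by giving the terminal speed priority over the terminal position. Under Assumptions 1–3, a horizon of three steps suffices for convergence from arbitrary initial positions and commonly sustainable cruising speeds. The same closed loop tolerates sufficiently small persistent disturbances and leader accelerations. On acyclic topologies, its unperturbed settling time is at most linear in the depth of the graph and in the initial error.

Several questions remain open. The constants $C$ and $\omega^*$ in Theorem 4a) may depend on $N$, so the theorem does not establish string stability. The local problems are nonconvex and are assumed to be solved exactly, as in [1]. Speed limits and collision constraints are not imposed, and adding them would require a version of Lemma 2 with active state constraints.
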